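# Minimax Rates for Distributed Estimation of Smooth Functionals of a Gaussian Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ nodes observes one sample from $\mathcal N(\theta,I_d)$, where $\|\theta\|_2\le1$, and writes at most $k$ bits on a public blackboard. The goal is to estimate a scalar $f(\theta)$, and the protocol may be designed for $f$. For all $n,k,d$ and every smoothness $s>0$, we determine the largest minimax squared risk over the Hölder ball of order $s$, up to constants depending only on $s$. For $k\le d$ it is
$$\Big(\frac1n+\frac{d^3}{n^2k^2}+\Big(\frac{d^2}{nk}\Big)^s\Big)\wedge1,$$
and two rounds with public randomness attain it. Without interaction, the first two terms are replaced by $d/(nk)$. In particular, some Lipschitz functional is as hard to estimate as the whole vector $\theta$, even for protocols tailored to it. We also obtain the sharp blackboard rate over Sobolev ellipsoids of regularity $\beta>1/2$. For fixed $k$, the parametric rate then holds exactly when $s\ge1+1/\beta$.

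## 1. Introduction

The cost of limited communication is well understood when the target is an entire parameter vector. Suppose that node $i\in[n]$ holds $X_i$, where
$$X_1,\dots,X_n\overset{\text{i.i.d.}}{\sim}\mathcal N(\theta,I_d),\qquad\|\theta\|\le1,$$
and that each node may send $k$ bits. The squared $\ell_2$ risk for $\theta$ is of order $(d/N)\wedge1$, where
$$N\triangleq\frac{n(k\wedge d)}d$$
is the effective sample size; see [ZDJW13, BGM+16, HÖW18, BHÖ19, ACST20]. Often only one number $f(\theta)$ is wanted. If $f$ is linear, one bit per node gives risk $O(1/n)$, and the loss of sample size disappears. We ask how much of the loss remains for a general smooth $f$.

Without communication constraints, this problem goes back to Ibragimov, Nemirovskii and Khas'minskii [INK86, Nem00]. Koltchinskii and Zhilova [KZ21] showed that the rate for Hölder smoothness $s$ is $(n^{-1}+(d/n)^s)\wedge1$.

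Under communication constraints, the closest results we know concern particular testing problems [BGM+16, ACT20, SVZ23]. The hard hypotheses there are at distance at most of order $\sqrt{d/n}$, whereas we need the larger scale $\sqrt{d/N}$. Interaction is known to help in structured mean estimation [ACST22], and for the quadratic functional under local privacy [BRS23].

The difficulty is that the protocol is interactive and knows $f$. The errata [HÖW-E] explains that a direct Fano argument fails under interaction, because the weights in the information bound depend on the unknown perturbation. It replaces that argument by Assouad's lemma, as in [ACL+20], or by the van Trees inequality [BHÖ19]. In essence, both routes use that the Fisher information of the transcript has trace $O(nk)$. This says little about a scalar. For a 1-Lipschitz $f$, the observation $f(\theta)+\mathcal N(0,1/(nk))$ obeys the same trace bound and has risk $1/(nk)$. A lower bound must therefore use more about the likelihoods that protocols can produce.

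Our contributions are as follows.

1. We find the minimax rate over Hölder functionals for blackboard and for simultaneous protocols, for all $n,k,d,s$ and without logarithmic gaps.
2. We show that most yes/no questions about a fine packing at scale $\sqrt{d/N}$ defeat every blackboard protocol, including those designed for the question.
3. We find the sharp rate over Sobolev ellipsoids with $\beta>1/2$. For $\beta<1/2$ and fixed $k$, we show that no amount of smoothness guarantees the parametric rate.

*Notations.* $\|\cdot\|$ is the Euclidean norm of a vector and the operator norm of a multilinear form, and $\|\cdot\|_*$ is the nuclear norm. $\mathbb B(r)$ is the closed ball of radius $r$ about the origin, $\gamma_\theta=\mathcal N(\theta,I_d)$, and $\nu(h)=\int h\,d\nu$. Logarithms are natural. The constants $c,C$ may change between lines. They are absolute in Sections 3–5, and may depend on $s$ and $\beta$ in Section 6.

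## 2. Main Results

### 2.1. Assumptions

In a *blackboard* protocol, the bits written so far determine which node writes next. Each bit depends on that node's sample and on the board, and each node writes at most $k\ge1$ bits in total. In a *simultaneous* protocol, no node reads the board. Public and private randomness are allowed in both.

For $s>0$ put $J=\lceil s\rceil-1$. Let $\mathcal F_s$ consist of the $J$ times continuously differentiable functions $f$ such that, for all $\theta,\theta'\in\mathbb B(1)$,
$$\max_{0\le j\le J}\|\nabla^jf(\theta)\|\le1,\qquad\|\nabla^Jf(\theta)-\nabla^Jf(\theta')\|\le\|\theta-\theta'\|^{s-J}.$$
With $Y$ denoting the transcript, define
$$R_{\sf BB}=\sup_{f\in\mathcal F_s}\ \inf_{\Pi_{\sf BB},\,\hat f}\ \sup_{\theta\in\mathbb B(1)}\mathbb E_\theta\big(\hat f(Y)-f(\theta)\big)^2,$$
and define $R_{\sf SIM}$ likewise for simultaneous protocols. Note that the protocol is chosen after $f$.

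### 2.2. Main Theorems

**Theorem 1 (Minimax rates).** *For all $s>0$ and $n,k,d\ge1$, with constants depending only on $s$,*
$$R_{\sf BB}\asymp\Big(\frac1n+\frac d{N^2}+\Big(\frac dN\Big)^s\Big)\wedge1,\qquad R_{\sf SIM}\asymp\Big(\frac1N+\Big(\frac dN\Big)^s\Big)\wedge1.$$
*The first rate is attained in two rounds, with each node speaking at most once.*

Thus simultaneous protocols achieve the centralized rate with $N$ in place of $n$. Interaction restores the full sample size for the linear part of $f$, but not for its curvature or its roughness. The next two theorems supply the lower bounds.

**Theorem 2 (Most binary questions are hard).** *There is an absolute constant $K\ge2$ with the following property. Let $0<r^2\le d/(N\vee1)$, and let $\mathcal C\subset\mathbb B(r)$ be a finite set with $|\mathcal C|\ge K^d$. For at least $9/10$ of the labelings $\xi\in\{\pm1\}^{\mathcal C}$, every blackboard protocol and every test $\psi$ satisfy*
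$$\mathbb P(\psi(Y)\ne\xi_\theta)\ge2/5\qquad\text{when }\theta\sim\mathsf{Unif}(\mathcal C).$$

**Theorem 3 (Curvature).** *There is an absolute constant $c>0$ such that the following hold for every estimator $\hat f$.*

*(a) If $nk\ge d^2\log(en)$ and $r=d/\sqrt{nk}$, then every blackboard protocol satisfies*
$$\sup_{\theta\in\mathbb B(r)}\mathbb E_\theta(\hat f-\|\theta\|^2)^2\ge c\,\frac{d^3}{n^2k^2}.$$

*(b) If $k\le d$ and $nk\ge d^2$, then every simultaneous protocol satisfies*
$$\sup_{\theta\in\mathbb B(1)}\mathbb E_\theta(\hat f-\|\theta\|^2)^2\ge c\,\frac d{nk}.$$

### 2.3. Applications

Comparing the terms in Theorem 1 gives the number of bits needed for the parametric rate.

**Corollary 4 (Bit budget).** *Fix $s\ge1$ and let $n\to\infty$, with $d$ and $k$ depending on $n$. Then $R_{\sf BB}=O(1/n)$ if and only if*
$$d\lesssim n^{1-1/s}\qquad\text{and}\qquad k\gtrsim\frac{d^{3/2}}{\sqrt n}+\frac{d^2}{n^{1-1/s}}.$$
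*Also, $R_{\sf SIM}=O(1/n)$ if and only if $d\lesssim n^{1-1/s}$ and $k\gtrsim d$.*

For $k=1$ the blackboard threshold is $d\asymp n^{\min\{(s-1)/(2s),\,1/3\}}$. Smoothness beyond $s=3$ does not raise it, whereas the centralized exponent $1-1/s$ tends to one.

Next consider the sequence model $X_{ij}=\theta_j+Z_{ij}$, $j\ge1$, with i.i.d. standard normal noise and
$$\theta\in\Theta_\beta=\Big\{\theta:\sum_jj^{2\beta}\theta_j^2\le1\Big\}.$$
Define $\mathcal F_s$ on the unit ball of $\ell_2$, and let $R_{\sf BB}(\beta)$ be the corresponding risk over $\Theta_\beta$. Put
$$\varepsilon^2=(nk)^{-\beta/(\beta+1)}+n^{-2\beta/(2\beta+1)},$$
the familiar rate for estimating $\theta$ itself (cf. [ZL18, BHÖ19]).

**Theorem 5 (Sobolev ellipsoids).** *Let $s>0$.*

*(a) If $\beta>1/2$, then $R_{\sf BB}(\beta)\asymp n^{-1}+\varepsilon^{2s}$ for all $n,k$, with constants depending only on $s$ and $\beta$.*

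*(b) If $0<\beta<1/2$ and $k$ is fixed, then $R_{\sf BB}(\beta)\gtrsim n^{-(4\beta+1)/(2\beta+2)}\gg n^{-1}$ as $n\to\infty$.*

For $\beta>1/2$ and fixed $k$, the parametric rate therefore holds if and only if $s\ge1+1/\beta$. With unlimited communication the condition becomes $s\ge1+1/(2\beta)$, the threshold of [INK86, Nem00].

Section 3 collects properties of transcripts. Sections 4 and 5 prove Theorems 2 and 3. Section 6 constructs the protocols and completes the proofs of Theorems 1 and 5.

## 3. Representation of the Transcript

All our lower bounds are bounds on Bayes risks. We may therefore fix the protocol's randomness, reveal it to the estimator, and treat the protocol as deterministic.

By [HÖW18, Lemma 9], the event $\{Y=y\}$ is then a rectangle $\prod_iA_{i,y}$. We discard null rectangles. The law of $Y$ is
$$Q_\theta(y)=\prod_{i=1}^nq_{i,y}(\theta),\qquad q_{i,y}(\theta)=\gamma_\theta(A_{i,y}).$$
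Write $\kappa_i(\theta)=-\log q_{i,Y}(\theta)$ and $\nu_{i,\theta}=\gamma_\theta(\cdot\mid A_{i,Y})$.

**Lemma 6.** *Given $(\theta,Y)$, the $X_i$ are independent with laws $\nu_{i,\theta}$, and $\nabla^2\kappa_i(\theta)=I-\mathrm{Cov}(\nu_{i,\theta})$. Moreover,*
$$\mathbb E_\theta e^{\kappa_i(\theta)}\le2^k,\qquad\kappa_i(\theta')\le2\kappa_i(\theta)+\|\theta-\theta'\|^2.\tag{1}$$
*In particular, $\mathbb E_\theta\kappa_i(\theta)\le k$ and $\mathbb E_\theta\kappa_i(\theta)^2\le Ck^2$.*

*Proof.* The first two claims follow from the rectangle structure and by differentiation. When all samples except $X_i$ are fixed, at most $2^k$ transcripts are consistent with them. Hence $\sum_y\prod_{j\ne i}q_{j,y}(\theta)\le2^k$, as in [HÖW18, Lemma 10], which is the first inequality in (1). The second is the Cauchy–Schwarz bound $\gamma_\theta(A)^2\le\gamma_{\theta'}(A)e^{\|\theta-\theta'\|^2}$. ∎

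We use two classical inequalities for a set $A$ with $\gamma_\theta(A)=e^{-\kappa}$. By Talagrand's transportation inequality [Tal96], the Knothe coupling of $X\sim\gamma_\theta(\cdot\mid A)$ and $X'\sim\gamma_\theta$ satisfies
$$\mathbb E\|X-X'\|^2\le2\kappa.\tag{2}$$
By Borell's reverse hypercontractivity [Bor82], for $0<\rho<1$ and $W\sim\mathcal N(\theta,\rho^2I)$,
$$\mathbb E\log\mathcal N\big(W,(1-\rho^2)I\big)(A)\ge-\frac\kappa{1-\rho^2}.\tag{3}$$

The errata [HÖW-E] notes that the faulty step becomes valid if its weights do not depend on the perturbation. We arrange this by perturbing the reference distribution instead of the true one. The use of (3) in converse proofs follows [LHV20].

**Lemma 7.** *For every protocol and $0<\rho^2\le1/2$, there is a distribution $\bar Q$ such that*
$$D_{\rm KL}(Q_\theta\|\bar Q)\le\frac{\|\theta\|^2}{2\rho^2}+2\rho^2nk\qquad\text{for all }\theta.$$

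*Proof.* Let $\tilde Q_w=\prod_i\tilde q_{i,y}(w)$ be the law of the transcript when the samples are drawn from $\mathcal N(w,(1-\rho^2)I)$. Let $\bar Q$ be its average over $w\sim\mathcal N(0,\rho^2I)$. For $W\sim\mathcal N(\theta,\rho^2I)$, data processing and the chain rule give
$$D_{\rm KL}(Q_\theta\|\bar Q)\le\frac{\|\theta\|^2}{2\rho^2}+\sum_yQ_\theta(y)\sum_i\mathbb E_W\log\frac{q_{i,y}(\theta)}{\tilde q_{i,y}(W)}.$$
The weights $Q_\theta(y)$ do not involve $W$. By (3), the last term is at most $\frac{\rho^2}{1-\rho^2}\sum_i\mathbb E_\theta\kappa_i(\theta)\le2\rho^2nk$. ∎

## 4. Lower Bound via Random Labelings

This section proves Theorem 2. We show that the typical likelihood functions of all protocols lie, up to small errors, in one class of small Rademacher complexity.

Let $M=|\mathcal C|$ and let $\xi$ be a uniform labeling. For functions on $\mathcal C$, write
$$\langle\xi,g\rangle=\frac1M\sum_{u\in\mathcal C}\xi_ug(u),\qquad\mathrm{Rad}(\mathcal H)=\mathbb E_\xi\sup_{g\in\mathcal H}\langle\xi,g\rangle.$$
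This quantity is subadditive under sums of classes. Composition with a Lipschitz function multiplies it by at most the Lipschitz constant [SB14, Lemma 26.9]. It suffices to show that the advantage $\mathbb E[\xi_\theta\psi(Y)]$ is at most $1/5$.

The likelihood ratio of $\gamma_u^{\otimes m}$ to $\gamma_0^{\otimes m}$ has second moment at most $e^{mr^2}$. By Cauchy–Schwarz and the independence of the signs,
$$\mathbb E_\xi\sup_{|h|\le1}\frac1M\sum_u\xi_u\gamma_u^{\otimes m}(h)\le\sqrt{e^{mr^2}/M}.\tag{4}$$
If $k>d$, then $nr^2\le d$, and (4) with $m=n$ proves the theorem by Markov's inequality. From now on $k\le d$, so that $r^2\le d$ and $r^2nk\le d^2$.

### 4.1. Truncating the likelihood

Lemma 7 with $\rho^2=r^2/(2d)$ gives $D_{\rm KL}(Q_u\|\bar Q)\le2d$ for all $u\in\mathcal C$. The negative part of $\log(Q_u/\bar Q)$ has mean at most $1$ under $Q_u$. With $L=e^{300d}$, Markov's inequality gives
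$$Q_u\big(Q_u(Y)>L\bar Q(Y)\big)\le0.01.\tag{5}$$
Let $\phi(x)=e^x\wedge L$, which is $L$-Lipschitz, and put $g_y(u)=\phi\big(\log(Q_u(y)/\bar Q(y))\big)$.

**Lemma 8.** *There is a class $\mathcal H$ of functions $\mathcal C\to[0,L]$, not depending on the protocol, with $\mathrm{Rad}(\mathcal H)\le e^{Cd}M^{-1/3}$ and the following property. Every protocol has a set $\mathcal G$ of transcripts such that $Q_u(\mathcal G)\ge0.99$ for all $u\in\mathcal C$, and for each $y\in\mathcal G$ some $g\in\mathcal H$ satisfies $|g-g_y|\le0.02\,g_y$.*

*Proof.* Let $C_1$ be a large absolute constant, fixed in Case 2.

*Case 1: $n\le e^{C_1d}$.* Put $a=e^{-4d}(100n2^k)^{-2}$. Let $\mathcal G$ consist of the $y$ with $q_{i,y}\ge a$ on $\mathcal C$ for every $i$. By the first part of (1) and a union bound, with $Q_u$-probability at least $0.99$ we have $q_{i,Y}(u)\ge(100n2^k)^{-1}$ for all $i$. The second part of (1) then gives $Y\in\mathcal G$.

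Let $t_0=\log L+n\log(1/a)$, and let $\mathcal H$ consist of the functions
$$u\mapsto\phi\Big(t+\sum_{i=1}^n\log\big(\gamma_u(A_i)\vee a\big)\Big),$$
where $0\le t\le t_0$ and the $A_i$ are measurable sets. Every $t\ge t_0$ gives the constant function $L$, so $g_y\in\mathcal H$ for $y\in\mathcal G$. Two applications of contraction, together with (4) for $m=1$, give
$$\mathrm{Rad}(\mathcal H)\le L\big(t_0+na^{-1}e^{d/2}\big)M^{-1/2}\le e^{Cd}M^{-1/2}.$$

*Case 2: $n>e^{C_1d}$.* Now $r\le1$. The third derivative of $\log q_{i,Y}$ at $\theta$ in a unit direction $v$ is the third central moment of $v\cdot X$ under $\nu_{i,\theta}$. Since
$$\nu_{i,\theta}\big(|v\cdot(X-\theta)|>t\big)\le2e^{\kappa_i(\theta)-t^2/2},$$
this derivative is at most $C(1+\kappa_i(\theta))^{3/2}$ in absolute value.

Let $P_y$ be the second-order Taylor polynomial of $\theta\mapsto\log Q_\theta(y)$ at $0$. By (1), for every $u\in\mathcal C$,
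$$\mathbb E_u\sup_{\theta\in\mathbb B(r)}|\log Q_\theta(Y)-P_Y(\theta)|\le Cnr^3k^{3/2}\le\frac{Cd^3}{\sqrt n}.$$
Choose $C_1$ so that this is at most $10^{-4}$. Let $\mathcal G$ be the set of $y$ for which the supremum is at most $0.01$, and let $\mathcal H=\{\phi\circ P:\deg P\le2\}$. The approximation property holds because $\log\phi$ is 1-Lipschitz.

Finally, $\phi\circ P=\int_0^L\mathbf 1\{P>\log t\}\,dt$, and superlevel sets of quadratics have VC dimension $O(d^2)$. The lemmas of Sauer and Massart [SB14, Lemmas 6.10 and 26.8] give $\mathrm{Rad}(\mathcal H)\le CLd\sqrt{(\log M)/M}$. ∎

### 4.2. Proof of Theorem 2

The advantage equals $M^{-1}\sum_u\xi_u\sum_yQ_u(y)\psi(y)$. We modify this sum in three steps.

- Replacing $Q_u(y)$ by $\bar Q(y)g_y(u)$ changes it by at most $0.01$, by (5).
- Dropping the transcripts outside $\mathcal G$ changes it by at most $0.01$.
- Replacing each $g_y$ by its approximant changes it by at most $0.02$, because $\sum_y\bar Q(y)g_y(u)\le1$.

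Hence, for every protocol and every test,
$$\mathbb E[\xi_\theta\psi(Y)]\le0.04+\sup_{g\in\mathcal H}|\langle\xi,g\rangle|.$$
The right side does not depend on the protocol. Centering at one element of $\mathcal H$ shows that the supremum has mean at most $2\,\mathrm{Rad}(\mathcal H)+LM^{-1/2}$. This is at most $0.01$ if $K$ is large. So the supremum is at most $0.1$ for at least $9/10$ of the labelings. ∎

## 5. Lower Bounds via Data-Dependent Directions

### 5.1. A van Trees inequality

We use the prior
$$\pi_r(\theta)\propto\omega(\theta)_+^{\,d+2},\qquad\omega(\theta)=1-\|\theta\|^2/r^2.$$
Under it, $\omega\sim\mathrm{Beta}(d+3,d/2)$. Direct computation gives
$$\|\nabla^2\log\pi_r\|\le\frac{6(d+2)}{r^2\omega^2},\qquad\mathbb E\,\omega^{-2}\le3,\qquad\mathbb E\|\theta\|^2\ge\frac{r^2}9.\tag{6}$$

Let $\mu$ be a probability density equal to $\pi_r$ times a smooth positive function, and put $H=-\nabla^2\log\mu$. For a smooth vector field $V$, let $S_V=-\operatorname{div}V-V\cdot\nabla\log\mu$. Then
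$$\mu(gS_V)=\mu(V\cdot\nabla g),\qquad\mu(S_V^2)=\mu\big(\operatorname{tr}[(\nabla V)^2]+V^\top HV\big).\tag{7}$$
The first identity is integration by parts. For the second, take $g=S_V$ and use
$$V\cdot\nabla S_V=S_{(\nabla V)V}+\operatorname{tr}[(\nabla V)^2]+V^\top HV.$$
Boundary terms vanish because $d+2\ge3$.

Apply (7) to the posterior with $g=f-\hat f$, and average over the observations. By Cauchy–Schwarz,
$$\mathbb E(\hat f-f(\theta))^2\ge\frac{(\mathbb E\,V\cdot\nabla f)^2}{\mathbb E\big(\operatorname{tr}[(\nabla V)^2]+V^\top HV\big)}.\tag{8}$$
This is a form of the van Trees inequality [GL95] in which $V$ may depend on the observations.

### 5.2. Proof of Theorem 3(a)

Let $\theta\sim\pi_r$, $\rho^2=r^2/d$ and $T^2=8\log(en)$. The hypotheses give
$$r\le1,\qquad r^2T^2\le8,\qquad nk/d=d/r^2.$$

*Step 1: side information.* After the protocol ends, we give the estimator further observations, in the spirit of [Eld20]. While the posterior covariance has an eigenvalue $\lambda>\rho^2$, take a corresponding unit eigenvector $v_t$ and reveal $v_t\cdot\theta$ plus independent $\mathcal N(0,\rho^2)$ noise.

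Comparison with linear regression shows that each step lowers the expected trace of the covariance by at least $\lambda^2/(\lambda+\rho^2)\ge\rho^2/2$. The trace starts at no more than $r^2$, so the number of steps $\tau$ satisfies $\mathbb E\tau\le2d$.

Let $\mathcal Z$ denote $Y$ together with these observations, and let $m=\mathbb E[\theta\mid\mathcal Z]$. Round each coordinate of $m$, independently and without bias, to an adjacent multiple of $\rho$. The result $\hat m$ lies in $\Lambda=\rho\mathbb Z^d\cap\mathbb B(2r)$, and
$$|\Lambda|\le e^{4d}\Big(\sum_{j\in\mathbb Z}e^{-j^2}\Big)^d\le e^{5d}.$$
Put $\Delta=\theta-m$ and $V=\theta-\hat m$. Then
$$\|\Delta\|\le2r,\quad\|V\|\le3r,\quad\mathbb E[\Delta\Delta^\top\mid\mathcal Z]\preceq\rho^2I,\quad\mathbb E[VV^\top\mid\mathcal Z]\preceq2\rho^2I.\tag{9}$$
The directions $v_t$ and the stopping rule depend only on earlier observations. Hence the posterior given $(\mathcal Z,\hat m)$ has
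$$H=-\nabla^2\log\pi_r+\rho^{-2}\sum_{t\le\tau}v_tv_t^\top+\sum_i\big(I-\mathrm{Cov}(\nu_{i,\theta})\big).\tag{10}$$

*Step 2: reduction to one estimate.* By the law of total variance and (2),
$$\mathbb E\operatorname{tr}\big(I-\mathrm{Cov}(\nu_{i,\theta})\big)=\mathbb E\|\nu_{i,\theta}(X)-\theta\|^2\le2k.$$
With (6), this gives $\mathbb E\operatorname{tr}H\le Cd^2/r^2$. Applying (8) to each coordinate of $\theta$, with a constant field, gives
$$\mathbb E\|\Delta\|^2\ge d^2/\mathbb E\operatorname{tr}H\ge cr^2.$$
For $f=\|\theta\|^2$ we therefore have $\mathbb E\,V\cdot\nabla f=2\,\mathbb E\|\Delta\|^2\ge cr^2$, while $\operatorname{tr}[(\nabla V)^2]=d$. By (6) and (9), the first two terms of (10) contribute at most $Cd$ to $\mathbb E\,V^\top HV$.

For the third term, define
$$z(x)=\frac{V\cdot(x-\theta)}{3r},\qquad\zeta(x)=\frac{\Delta\cdot(x-\theta)}{2r}.$$
In integrals over $x$, the variables $(\theta,\mathcal Z,\hat m)$ are held fixed. Under $\gamma_\theta$, both $z$ and $\zeta$ are centered Gaussians of variance at most one. It remains to prove
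$$\mathbb E\sum_i\big(\gamma_\theta(z^2)-\mathrm{Var}_{\nu_{i,\theta}}(z)\big)\le Cd/r^2.\tag{11}$$
Indeed, (11) gives $\mathbb E\,V^\top HV\le Cd$, and then (8) gives the bound $cr^4/d=cd^3/(nk)^2$.

*Step 3: a sum-of-squares bound.* Let $h$ be 1-Lipschitz, possibly depending on $V$, with $|h|\le T$ and $\gamma_\theta(h(z))=0$. We claim that
$$\mathbb E\sum_i\nu_{i,\theta}(h(z))^2\le Cd/r^2.\tag{12}$$

Couple $\nu_{i,m}$ with $\gamma_m$ as in (2), and let $\Sigma_i$ be the second moment matrix of $X-X'$. The coupling is taken at $m$ so that $\Sigma_i$ is $\mathcal Z$-measurable. Put
$$\delta_i^2=(V^\top\Sigma_iV+\Delta^\top\Sigma_i\Delta)/r^2.$$
By (9), (2) and (1),
$$\mathbb E\sum_i\delta_i^2\le\frac3d\sum_i\mathbb E\operatorname{tr}\Sigma_i\le\frac6d\sum_i\mathbb E\big(2\kappa_i(\theta)+4r^2\big)\le\frac{Cd}{r^2}.\tag{13}$$

We have $d\gamma_\theta/d\gamma_m=e^{2r\zeta+\|\Delta\|^2/2}$, so $\nu_{i,\theta}\propto e^{2r\zeta}\nu_{i,m}$. Let $\Phi=h(z)e^{2r(\zeta\wedge T)}$. Then
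$$|\nu_{i,\theta}(h(z))|\le\frac{|\nu_{i,m}(\Phi)|}{\nu_{i,m}(e^{2r\zeta})}+T\,\nu_{i,\theta}(\zeta>T).$$
We bound the fraction using three facts.

- Since $rT\le\sqrt8$, the function $\Phi$ is $C$-Lipschitz in $(z,\zeta)$. Hence $|\nu_{i,m}(\Phi)-\gamma_m(\Phi)|\le C\delta_i$.
- Since $\gamma_m(h(z)e^{2r\zeta})=0$, we have $|\gamma_m(\Phi)|\le T\gamma_\theta(\zeta>T)\le Te^{-T^2/2}$.
- If $\delta_i\le T$, Jensen's inequality gives $\nu_{i,m}(e^{2r\zeta})\ge e^{-2r(2r+\delta_i)}\ge c$.

If instead $\delta_i>T$, then $|\nu_{i,\theta}(h(z))|\le T<\delta_i$. In both cases,
$$\nu_{i,\theta}(h(z))^2\le C\big(\delta_i^2+T^2e^{-T^2}+T^2\nu_{i,\theta}(\zeta>T)\big).\tag{14}$$

Given $(\theta,Y)$, the side information and the rounding are independent of the samples. Therefore
$$\mathbb E\sum_i\nu_{i,\theta}(\zeta>T)=\mathbb E\,\#\{i:\zeta(X_i)>T\}.$$
If this count is at least $j$, then some set $S$ of $j$ nodes has $\|\sum_{i\in S}(X_i-\theta)\|\ge jT$. The probability of that event is at most
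$$n^j\,\mathbb P(\chi^2_d\ge jT^2)\le n^j2^{d/2}e^{-jT^2/4}\le2^{d/2}e^{-2j}.$$
So the expected count is at most $Cd$. Summing (14), and using (13) and $T^2\le8/r^2$, proves (12).

*Step 4: proof of (11).* Let $\bar z$ be $z$ clipped to $[-T,T]$, and put
$$a_i=\nu_{i,\theta}(\bar z),\qquad b_i=\gamma_\theta(\bar z^2)-\nu_{i,\theta}(\bar z^2).$$
Clipping does not increase variance, and $\gamma_\theta(z^2-\bar z^2)\le C/n$. Hence the left side of (11) is at most $C+\mathbb E\sum_ia_i^2+\mathbb E\sum_ib_i$. Applying (12) to $\bar z$ and to $(\bar z^2-\gamma_\theta(\bar z^2))/(2T)$ gives
$$\mathbb E\sum_ia_i^2\le Cd/r^2,\qquad\mathbb E\sum_ib_i^2\le CT^2d/r^2.$$

It remains to bound the signed sum of the $b_i$. Let $\eta=1/(2T^2)$, so that $|\eta b_i|\le1/2$. Fix $\theta$ and replace $\hat m$ by a deterministic point of $\Lambda$. By conditional independence given $Y$,
$$\mathbb E_\theta\prod_i(1+\eta b_i)=\mathbb E_\theta\prod_i\Big(1+\eta\big(\gamma_\theta(\bar z^2)-\bar z(X_i)^2\big)\Big)=1.$$
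The product at the actual $\hat m$ is at most the sum of these positive products over $\Lambda$. Jensen's inequality thus gives $\mathbb E\sum_i\log(1+\eta b_i)\le5d$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\mathbb E\sum_ib_i\le\frac{5d}\eta+\eta\,\mathbb E\sum_ib_i^2\le\frac{Cd}{r^2}.$$
This proves (11). ∎

### 5.3. Proof of Theorem 3(b)

Apply (8) with the prior $\pi_1$, the functional $f=\|\theta\|^2$ and the field $V=\theta$. By (6), the risk is at least
$$c\Big/\Big(d+\sum_i\mathbb E\,\theta^\top I_i(\theta)\theta\Big),$$
where $I_i$ is the Fisher information of the message of node $i$. Since $d\le nk/d$, it suffices to show that $\mathbb E\,\theta^\top I_i(\theta)\theta\le Ck/d$.

Fix a message of this node. Let its probability be $q(\theta)=e^{-\kappa}$, let $\nu$ be the conditional law of the sample, and put $U=\nabla\sqrt q$. Define
$$\mu_1=\nu(X-\theta),\qquad B=\nu\big((X-\theta)(X-\theta)^\top\big)-I.$$
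Then
$$U=\tfrac12\sqrt q\,\mu_1,\qquad\nabla U=\sqrt q\,\big(\tfrac12B-\tfrac14\mu_1\mu_1^\top\big).$$
The coupling (2) gives $\|\mu_1\|^2\le2\kappa$ and $\|B\|_*\le2\sqrt{2\kappa d}+2\kappa$. Sum over the messages, and use Lemma 6 and $k\le d$. For every $\theta$ we get
$$\sum\|U\|^2\le Ck,\qquad\sum\|\nabla U\|_*^2\le Cdk.$$

For the density $\pi_1$ we have $S_U=-\operatorname{div}U+2(d+2)\,\theta\cdot U/\omega$. Hence $|\theta\cdot U|\le(|S_U|+\|\nabla U\|_*)/d$. By (7) and (6),
$$\mathbb E\,\theta^\top I_i(\theta)\theta=4\sum\mathbb E(\theta\cdot U)^2\le\frac C{d^2}\,\mathbb E\sum\big(\|\nabla U\|_*^2+d\,\omega^{-2}\|U\|^2\big)\le\frac{Ck}d.\qquad∎$$

## 6. Matching Bounds

### 6.1. Lower bounds in Theorems 1 and 5

We turn Theorem 2 into a functional by placing bumps on a packing, as in [Nem00, KZ21]. Let $r^2\le1\wedge(d/N)$, and let $\mathcal C$ be a maximal $(r/K)$-separated subset of $\mathbb B(r)$. By volume, $|\mathcal C|\ge K^d$. Take a labeling $\xi$ given by Theorem 2.

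Fix a smooth function $\varphi$ supported in $[-1,1]$ with $\varphi(0)=1$. With $h=r/(3K)$, let
$$f(\theta)=c\,h^s\sum_{u\in\mathcal C}\xi_u\,\varphi\big(\|\theta-u\|^2/h^2\big).$$
The summands have disjoint supports. By the chain rule, $\|\nabla^jf\|\le cCh^{s-j}$ for $j\le J+1$, uniformly in $d$. The bound for $j=J+1$ gives the Hölder condition at distances below $h$, and the bound for $j=J$ gives it at larger distances. So $f\in\mathcal F_s$ for small $c$.

The sign of any estimator is a test for $\xi_\theta$. Hence every blackboard protocol satisfies
$$\sup_{\theta\in\mathbb B(r)}\mathbb E_\theta(\hat f-f(\theta))^2\ge c\,r^{2s}.\tag{15}$$
Also, the two-point method for $f=\theta_1/2$ gives the bound $c/n$, even with full access to the samples.

*Theorem 1.* If $N<d$, then (15) with $r=1$ suffices. Otherwise take $r^2=d/N$. The terms $1/n$ and $(d/N)^s$ have just been established. The term $1/N$ in $R_{\sf SIM}$ is Theorem 3(b) when $k\le d$, and equals $1/n$ when $k>d$. For the term $d/N^2$ in $R_{\sf BB}$ there are three cases.

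- If $k>d$ or $n>d^3$, then $d/N^2\le1/n$.
- If $k\le d$ and $r^2\log(en)\le1$, apply Theorem 3(a), noting that $\|\theta\|^2/4\in\mathcal F_s$.
- In the remaining case $r^2>1/\log(ed^3)$, so $r^{2s}\ge c/d\ge cd/N^2$.

*Theorem 5.* The set $\Theta_\beta$ contains the ball of radius $d^{-\beta}$ in the first $d$ coordinates. On this ball, the other coordinates of the samples are private randomness.

For (a), take
$$d_0=\big\lfloor(nk)^{1/(2\beta+2)}\wedge n^{1/(2\beta+1)}\big\rfloor,\qquad N_0=n(k\wedge d_0)/d_0.$$
Then $d_0/N_0\le d_0^{-2\beta}$, and both sides are of order $\varepsilon^2$. Apply (15) with $r^2=d_0/N_0$, together with the two-point bound.

For (b), apply Theorem 3(a) with $d=\lfloor(nk)^{1/(2\beta+2)}\rfloor$. Its hypothesis holds for large $n$, and its radius is at most $d^{-\beta}$.

### 6.2. Upper bounds in Theorem 1

We use a Taylor expansion around a pilot estimate, with sample splitting, as in [INK86, Nem00, KL23]. Randomized one-bit quantizers are standard (e.g., [Luo05]), and the second round is analogous to the one in [BRS23].

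Let $S\sim\mathcal N(\mu,1)$ with $|\mu|\le1$, and let $t$ be a public threshold with density $e^{-|t|}/2$. From the bit $\mathbf 1\{t<S\}$ one can compute
$$\hat S=2e^{|t|}\big(\mathbf 1\{t<S\}-\mathbf 1\{t<0\}\big).\tag{16}$$
Integrating over $t$ gives $\mathbb E\hat S=\mu$ and $\mathbb E|\hat S|^p\le C_p$ for every $p\ge1$.

If $N<Cd$, output $0$. Otherwise divide the nodes into $J+2$ nearly equal groups. In each group $b\in\{0,\dots,J\}$, every node applies (16), with independent thresholds, to $k\wedge d$ distinct coordinates assigned cyclically. Each coordinate is covered at least $cN$ times.

Averaging gives independent unbiased estimates $\hat\theta_0,\dots,\hat\theta_J$, each with independent coordinates. By Rosenthal's inequality,
$$\mathrm{Cov}(\hat\theta_b)\preceq\frac CN I,\qquad\mathbb E\|\hat\theta_b-\theta\|^p\le C_p(d/N)^{p/2}.$$
Let $\bar\theta$ be the projection of $\hat\theta_0$ onto $\mathbb B(1)$. Put $\Delta=\theta-\bar\theta$ and $\hat\Delta_b=\hat\theta_b-\bar\theta$. Taylor's theorem gives
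$$\Big|f(\theta)-\sum_{j=0}^J\frac1{j!}\nabla^jf(\bar\theta)[\Delta,\dots,\Delta]\Big|\le\|\Delta\|^s,\tag{17}$$
and the right side has second moment at most $C(d/N)^s$.

Estimate the $j$th form by $\nabla^jf(\bar\theta)[\hat\Delta_1,\dots,\hat\Delta_j]$. To bound the error, replace its arguments by $\Delta$ one at a time. Each difference is the inner product of $\hat\theta_b-\theta$ with an independent vector, whose norm is at most the product of the norms of the other arguments. The mean squared error is therefore at most
$$\frac CN\Big(\frac dN\Big)^{j-1}.$$
This proves the simultaneous bound. For $j\ge2$ the error is at most $Cd/N^2$.

With interaction we treat $j=1$ differently. The last group reads $\bar\theta$ and applies (16) to the projections of its samples on the direction of $\nabla f(\bar\theta)$. This estimates the linear term with mean squared error $C/n$, and proves the blackboard bound. ∎

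### 6.3. Upper bound in Theorem 5(a)

We may assume that $n$ is large, and we use the same $J+2$ groups. Group $0$ estimates the first $d_0$ coordinates as above. Let $\bar\theta$ be the projection of its estimate, padded with zeros, onto $\Theta_\beta$. Then $\Delta=\theta-\bar\theta$ lies in $2\Theta_\beta$, and $\mathbb E\|\Delta\|^p\le C_p\varepsilon^p$. By (17), it suffices to estimate each Taylor term with mean squared error $C/n$.

Choose $A$ with $2^A\asymp n^{1/(4\beta)}$. For $0\le a<A$, let $P_a$ project onto the coordinates in $[2^a,2^{a+1})$. Let $P_A$ project onto those in $[2^A,\infty)$, and write $P_{<a}$ and $P_{\le a}$ for the partial sums. Then $\|P_a\Delta\|\le2^{1-a\beta}$.

Put $\alpha=\beta+1/2$, so that $1<\alpha<2\beta$ and $1+\alpha<4\beta$. Each group $b\in[J]$ assigns $\lfloor cn\,i^{-\alpha}\rfloor\ge1$ nodes to coordinate $i<2^A$, and each of these nodes sends one bit as in (16).

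Given $\bar\theta$, this yields independent unbiased estimates $\hat\Delta_b$ of $P_{<A}\Delta$. Their coordinates are independent, with variances at most $Ci^\alpha/n$. The total variance is at most $Cn^{(1+\alpha)/(4\beta)-1}$, so $\mathbb E\|\hat\Delta_b\|^2\le Cn^{-c}$.

Fix $2\le j\le J$ and let $F=\nabla^jf(\bar\theta)$. Writing $x^p$ for $p$ repeated arguments, symmetry and telescoping give
$$F[\Delta^j]=\sum_{a=0}^A\sum_{p=0}^{j-1}F\big[(P_{<a}\Delta)^p,(P_{\le a}\Delta)^{j-1-p},P_a\Delta\big].$$
In the terms with $a=A$, replace $P_{\le A}$ by $P_{<A}$. This costs at most $C\|P_A\Delta\|^2\le Cn^{-1/2}$.

Next replace $\Delta$ in the first $j-1$ arguments by $\hat\Delta_1,\dots,\hat\Delta_{j-1}$. As in Section 6.2, the resulting error has $L^2$ norm at most
$$C\sum_{a=0}^A2^{-a\beta}\sqrt{2^{a\alpha}/n}\le Cn^{-1/2}.$$
The expression now equals $G_j\cdot\Delta$ for a publicly known vector $G_j\in\ell_2$, and
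$$\mathbb E\|G_j\|^2\le C(A+1)^2\,\mathbb E\prod_{b=1}^{j-1}\|\hat\Delta_b\|^2\le C(A+1)^2n^{-c}\le C.$$

Let $G=\nabla f(\bar\theta)+\sum_{j=2}^JG_j/j!$, with $G=0$ if $J=0$. The last group applies (16) along the direction of $G$. It estimates $G\cdot\Delta$ with mean squared error at most $C\,\mathbb E\|G\|^2/n\le C/n$. ∎

## 7. Discussions

Theorem 1 concerns the hardest functional in $\mathcal F_s$, and individual functionals can be much easier. The functional behind the term $(d/N)^s$ comes from the probabilistic method, and we do not know an explicit one.

We also assumed that the radius of the parameter set matches the noise level of one sample. If each node holds many samples, this no longer holds, and nonlinear local statistics become more useful. Theorem 2 does not need $r\le1$, so after rescaling it still gives a lower bound in that setting. We have not determined the full rate there, nor the exact Sobolev rates for $\beta\le1/2$.
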